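# Minimax Regret in Average-Cost Control with an Unknown Disturbance Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system $x_{t+1}=F(x_t,a_t,\xi_t)$ with known dynamics and costs. The disturbances $\xi_t$ are observed and i.i.d., but their distribution is unknown and arbitrary. The system runs along one trajectory and is judged by its average cost. Suppose there are $S$ states and $A$ actions, and the optimal relative value function has span at most $H$. We give an algorithm with regret $\tilde O(\sqrt{HT\ln(SA)})$. It needs neither mixing nor knowledge of $H$, and its bound does not involve the support of the disturbance. If a known policy returns the system to a fixed state within $H$ expected steps, we show that the minimax regret is
$$\min\Big\{T,\ \sqrt{HT\ln(SA)},\ (HT)^{2/3}(\ln A)^{1/3}\Big\}$$
up to factors logarithmic in $T$. On unrestricted state spaces the optimal rate is therefore $T^{2/3}$, and without a return policy it is linear. The main tool is a slowly moving value iteration whose estimation errors are cancelled by a quadratic correction to its iterates.

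## 1 Introduction

In many control problems the designer knows how the system responds to its inputs, but not how the inputs are distributed. Three examples are:

(a) **Scheduling.** The queue update is known. The joint law of arrivals and channel conditions is not.

(b) **Inventory control.** Stock levels follow from orders and demands. The joint law of the demands is unknown.

(c) **Cloud resource allocation.** The effect of placing a job is known. The law of the requests is not.

These problems have three things in common.

(i) One observed disturbance can be replayed from every state and action, so there is no need to explore.

(ii) The numbers of states and of possible disturbances are both exponential in the size of the system. Bounds polynomial in either are of little use.

(iii) The system does not restart, and a poor policy need not mix. The current state may even record the data from which the controller was learned.

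We ask for the minimax regret of such problems under the average-cost criterion. Sharp rates are known for episodic and discounted versions [1, 2, 3]. To our knowledge the average-cost case has remained open. Our contributions are as follows.

(1) **Finite state spaces.** We obtain regret $\tilde O(\sqrt{HT\ln(SA)})$ from a bounded span alone, with no additive burn-in term. This is optimal up to logarithms as a function of $H$, $T$ and $SA$.

(2) **Arbitrary state spaces.** Given a return policy, we obtain regret $O((HT)^{2/3}(\ln A)^{1/3})$ for all measurable dynamics.

(3) **Lower bounds.** The smaller of these two rates is unavoidable. Without a return policy, no sublinear bound holds uniformly in the number of states.

(4) **Queueing systems.** For scheduling with abandonments and infinite buffers, we obtain $\tilde O(\sqrt T)$ regret with polynomial dependence on the number of queues.

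### 1.1 Related Work

Classical adaptive control treats unknown disturbance laws asymptotically, under ergodicity and continuity conditions [4]. In reinforcement learning the model is called an MDP with exogenous inputs [5]. Wan et al. [1] and Maran et al. [2] prove episodic regret bounds that grow with the number, or effective dimension, of exogenous values. Pla et al. [3] remove the dependence on the support in finite discounted problems, using $\tilde O((1-\gamma)^{-3}\varepsilon^{-2})$ samples for $\varepsilon\le1$.

For general average-cost MDPs the minimax regret is $\tilde\Theta(\sqrt{HSAT})$ [6, 7]. For countable queueing models, the Bayesian bound of [8] is exponential in the dimension. With a generative model, Zurek and Chen [9] need $\tilde O(H/\varepsilon^2)$ samples per state-action pair. Their plug-in analysis relies on independent samples at different pairs, whereas here all pairs share the same samples.

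Methods that draw fresh samples at each iteration avoid this obstacle, and they are the closest to ours. Lee, Bravo and Cominetti [10] use $\tilde O(H^2/\varepsilon^2)$ samples per pair, which corresponds to regret of order $H\sqrt T$. Zurek and Chen [11] analyze model-free learning through a Bellman condition number that is at least the span. Our bounds involve only the span.

We use several known techniques. Monotone variance-reduced value iteration appears in [12], truncation of its steps in [13], and total-variance arguments in [14]. Dyadic sums of difference estimates come from private counting [15] and robust streaming [16]. Our mean estimator is a variant of Catoni's [17]. Adapting to the span by comparing certified bounds is done in [18].

Our second algorithm runs exponential weights at every state and averages the potential over the states visited by an optimal policy. This method is due to Even-Dar, Kakade and Mansour [19]. Murthy et al. [20] apply it to countable state spaces, including queues with abandonments, under a drift condition on all policies. The update itself is the posterior update of [21, 22], applied to a fixed disturbance sequence. Our last lower bound uses replicated secret sharing [23], and is related to Elder's examples of queries that remain uncertain given the data [24].

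## 2 Model and Preliminaries

The state space $\mathcal X$ and the disturbance space are measurable spaces, and there are $A\ge2$ actions. At time $t$ the learner sees $x_t$, chooses $a_t$, and then observes $\xi_t$. It pays $c_t=c(x_t,a_t,\xi_t)\in[0,1]$ and moves to $x_{t+1}=F(x_t,a_t,\xi_t)$. The measurable maps $F$ and $c$ are known. The $\xi_t$ are i.i.d. with an unknown law.

For a bounded measurable function $f$, write $\mathrm{sp}(f)=\sup f-\inf f$ and
$$\bar c(x,a)=\mathbb E\,c(x,a,\xi),\qquad Pf(x,a)=\mathbb E f(F(x,a,\xi)).$$
The *residual* of $f$ is
$$G[f](x,a)=\bar c(x,a)+Pf(x,a)-f(x).$$
Suppose a stationary policy $\pi$ satisfies the Poisson inequality $G[f](x,\pi(x))\le g$ for all $x$. Then telescoping gives, from every initial state,
$$\mathbb E_\pi\sum_{t=1}^N c_t\le Ng+\mathrm{sp}(f). \tag{1}$$

**Assumption 2.1 (Bounded span).** For some $H\ge 1$ there are a number $\rho^*$ and a measurable $h^*:\mathcal X\to[0,H]$ such that $\min_aG[h^*](x,a)=\rho^*$ for all $x$.

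Then $\rho^*$ is the optimal average cost. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(c_t-\rho^*).$$
The horizon $T$ is known. Only our second algorithm uses the next assumption.

**Assumption 2.2 (Return policy).** A known policy $\pi^\circ$ reaches a known state $x^\circ$ from every state in at most $H$ expected steps.

### 2.1 Dyadic Value Iteration

Let $|\mathcal X|=S<\infty$. Suppose we have $n\ge2$ disturbance samples and a confidence parameter $\delta\in(0,1)$. Set
$$J=\lceil\log_2n\rceil,\qquad L=\ln(2SAn^2/\delta).$$
For a step size $u\in\{1,\frac12,\frac14,\dots\}$, set
$$m=\lceil 96J^2L/u\rceil,\qquad K=\lfloor n/(2Jm)\rfloor .$$
Call $u$ *admissible* if $Ku\ge1$.

For an integer $k\ge1$, let $w(k)$ be the largest power of two dividing $k$. For a power of two $w$, let $k[w]=w\lfloor k/w\rfloor$. Put $W=\{2,4,\dots,2^J\}$.

**Algorithm 1.** The inputs are an admissible $u$ and a level $g\in\{u,2u,\dots,1+u\}$.

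1. Let $\hat c(x,a)$ be the average of $c(x,a,\xi)$ over the first $\lfloor n/2\rfloor$ samples. From the other samples form disjoint batches $D_1,\dots,D_{K-1}$ with $|D_k|=m\,w(k)$.
2. Set $f_0=0$ and $\hat G_0=\hat c-2u$.
3. For $k=0,\dots,K-1$:
   - If $k\ge1$, let $d_k=f_k-f_{k-w(k)}$ and $Y_k(x,a,\xi)=d_k(F(x,a,\xi))-d_k(x)$. Set
   $$\hat y_k=\frac1{|D_k|}\sum_{\xi\in D_k}\Big(Y_k-\frac{Y_k^2}{96J\,w(k)}\Big),\qquad \hat G_k=\hat G_{k-w(k)}+\hat y_k .$$
   - Say that $x$ is *marked at $k$* if $\min_a\hat G_k(x,a)\le g$. Set $f_{k+1}(x)=f_k(x)-u$ if $x$ is marked, and $f_{k+1}(x)=f_k(x)$ otherwise.
4. If some state is never marked, report failure. Otherwise define
$$r_k^w=f_{k[w]}-f_k,\qquad \Psi_k=f_k-\frac1{2J}\sum_{w\in W}\frac{(r_k^w)^2}{w}. \tag{2}$$
Let $k(x)$ minimize $\Psi_k(x)$ over the indices at which $x$ is marked. Return the policy $\pi(x)\in\arg\min_a\hat G_{k(x)}(x,a)$.

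There are enough samples for the batches. Indeed $w(k)$ takes at most $J$ values, and the value $w$ occurs at most $K/w$ times. Hence $\sum_k|D_k|\le mJK\le n/2$.

**The planner.** For each admissible $u$, run Algorithm 1 at level $1+u$. If it succeeds, bisect to find a successful level $g$ such that level $g-u$ fails or equals zero. Among the pairs $(u,g)$ found, return the policy of the pair minimizing $g+13u$. If no pair is found, return any policy. All runs use the same samples.

**The online algorithm.** Act arbitrarily at first. After step $n_j=\lfloor T/2^j\rfloor$, for each $j\ge1$ with $n_j\ge2$, run the planner with $\delta=1/T$ on all disturbances seen so far. Follow its policy through step $n_{j-1}$.

### 2.2 Exponential Weights on Replayed Blocks

Now let $\mathcal X$ be arbitrary. Set $B=\lceil(HT/\ln A)^{1/3}\rceil$ and $\eta=1/(4B)$.

**Algorithm 2.** Start with $\sigma^1_j(a\mid x)=1/A$ for $j=1,\dots,B$. In round $k=1,2,\dots$:

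1. Follow $\pi^\circ$ until the state is $x^\circ$.
2. For $B$ steps, draw the $j$-th action from $\sigma^k_j(\cdot\mid x)$, where $x$ is the current state. Call the observed disturbances $\zeta_1,\dots,\zeta_B$.
3. Set $Z_{B+1}\equiv1$. For $j=B,\dots,1$, define
$$Z_j(x,a)=e^{-\eta c(x,a,\zeta_j)}Z_{j+1}(F(x,a,\zeta_j)),\qquad Z_j(x)=\sum_a\sigma_j^k(a\mid x)Z_j(x,a),$$
$$\sigma_j^{k+1}(a\mid x)=\sigma_j^k(a\mid x)\,Z_j(x,a)/Z_j(x).$$

## 3 Main Results and Discussion

### 3.1 Main Results

**Theorem 3.1.** Let $|\mathcal X|=S$ and $T\ge2$. Under Assumption 2.1, the online algorithm of Section 2.1 satisfies
$$\mathrm{Reg}(T)\le C\sqrt{HT\ln(SAT)}\,(\ln T)^{3/2}$$
for a universal constant $C$. The bound still holds if the equality in Assumption 2.1 is weakened to $\min_aG[h^*](x,a)\le\rho^*$.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, on any state space, Algorithm 2 satisfies
$$\mathrm{Reg}(T)\le50\,(HT)^{2/3}(\ln A)^{1/3}.$$

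Define
$$\Gamma=\min\Big\{T,\ \sqrt{HT\ln(SA)},\ (HT)^{2/3}(\ln A)^{1/3}\Big\}.$$

**Theorem 3.3.**

(a) Let $S\ge6$, $A\ge3$, $H\ge2$ and $T\ge1$. There is a system with at most $S$ states and $A$ actions, and a finite family of disturbance laws satisfying Assumptions 2.1 and 2.2, such that every algorithm has $\mathrm{Reg}(T)\ge\Gamma/70$ under some law in the family.

(b) For every integer $M\ge1$ there is a system with $2^M$ states and two actions, and a finite family of laws satisfying Assumption 2.1 with $h^*=0$, such that every algorithm has $\mathrm{Reg}(T)\ge0.3\min\{M,T\}$ under some law in the family.

Section 4 outlines the proofs, and Appendix A gives them in full.

Under both assumptions, and in the range of part (a), the minimax regret thus lies between $\Gamma/70$ and $O(\Gamma\ln^2T)$. When $S$ is unrestricted, the upper and lower bounds agree up to a constant.

### 3.2 Discussion on Assumptions

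#### 3.2.1 Large finite state spaces

Every finite weakly communicating MDP satisfies Assumption 2.1 for some $H$. The assumption allows periodic policies and policies with several recurrent classes.

A run of Algorithm 1 reads each sample at most once. It uses $O(nSA)$ arithmetic operations and evaluations of $F$ and $c$. It needs $O(SAJ)$ memory, because at index $k$ only the iterates and estimates at the indices $k[w]$ are needed, together with a running minimizer for each state. The planner makes $O(J^2)$ runs. Computation is thus linear in $S$ up to logarithms, although the regret depends on $S$ only logarithmically.

#### 3.2.2 Infinite buffers with abandonments

Consider $d$ initially empty queues with state $x\in\mathbb N^d$ and cost $\|x\|_1$. The disturbance is a pair $(\omega,z)$.

- The component $\omega$ has an arbitrary law. It determines arrivals $\alpha(\omega)\in\mathbb N^d$ with $\|\alpha\|_1\le\Lambda$, and services $s(a,\omega)\in\mathbb N^d$.
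- The component $z$ is an independent array of i.i.d. Bernoulli$(1-\nu)$ bits, where $\nu\in(0,1]$.

With $y=(x-s)^++\alpha$, the next state is $x_i'=\sum_{j\le y_i}z_{ij}$. Each job therefore abandons with probability $\nu$ per slot. Let $\rho^*$ be the optimal long-run average cost.

**Corollary 3.4.** Suppose $\Lambda$ and $\nu$ are known, and let $R=\lceil2\Lambda/\nu+3\log_2T\rceil$. There is an algorithm with
$$\mathrm{Reg}(T)=O\Big(R\sqrt{T\,[\,d\ln(R+1)+\ln(AT)\,]/\nu}\ (\ln T)^{3/2}\Big).$$

A switch with $p$ input and $p$ output ports has $d=p^2$ and $A=p!$. The bound is then polynomial in $p$, $\Lambda$ and $1/\nu$, however the arrivals are correlated across queues.

#### 3.2.3 The return policy

Theorem 3.3(b) shows that Assumption 2.2 cannot be dropped from Theorem 3.2. Without that assumption, Theorem 3.1 remains tight up to logarithms whenever $\ln(SA)\le(HT)^{1/3}(\ln A)^{2/3}$. For larger $S$ and no return policy, we do not determine exactly how the regret grows from $T^{2/3}$ to $T$. Theorem 3.2 is a statistical result, and we make no claim about its computational cost on infinite state spaces.

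## 4 Proof Outline and Key Insights

An average-cost error of $u$ calls for about $H/u$ rounds of value iteration. Evaluating a single iterate already takes about $H/u^2$ samples, which is our whole budget. We cannot simply reuse those samples, because later iterates depend on them. Steps 1 to 4 resolve this difficulty.

**Step 1 (Dyadic estimates).** Each $f_k$ is a sum of at most $J$ differences. A difference across $w$ iterations has range at most $uw$ and receives $mw$ fresh samples, so all scales have the same sample budget. The estimation error is $O(u)$ plus a second-moment term. That term can be of order $uH/J$ at individual states.

**Step 2 (Two invariants).** First, a run succeeds if $g\ge\rho^*+u$ and $Ku>H$. Second, every iterate has a nonnegative residual at every state and action.

**Step 3 (Quadratic correction).** By the second invariant, the drift of $r_k^w$ is at least $-G[f_k]$. The drift of $(r_k^w)^2$ is therefore at least the second moment from Step 1, less $2uw\,G[f_k]$. Subtracting these squares, as in (2), cancels the second-moment errors at a cost of $u\,G[f_k]$. A pointwise minimum of the corrected iterates then satisfies a Poisson inequality for one stationary policy.

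**Step 4 (From samples to regret).** This inequality holds at all states simultaneously. It applies even when the current state depends on the training data, and Theorem 3.1 follows.

**Step 5 (Removing the state space).** Algorithm 2 pays $O(H)$ per block, or $O(HT/B)$ in total. A potential argument bounds its remaining regret by $O(B^2\ln A)$. Balancing the two terms gives Theorem 3.2.

**Step 6 (Hard instances).** The learner spells a word with its actions, and one unknown word saves $\Delta$ per step. Spelling a word of length $H/\Delta$ is compatible with span $O(H)$. The number of candidates thus grows exponentially as $\Delta$ shrinks, which produces the exponent $2/3$. For the linear bound, the state names a secret that no past disturbance has revealed.

## A Appendix

Sections A.1 to A.4 use only the inequality $\min_aG[h^*]\le\rho^*$. By (1) it implies $\rho^*\ge0$. We may assume $\rho^*\le1$, since otherwise the regret is negative.

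Within a run of Algorithm 1, write $G_k=G[f_k]$. Each iteration lowers each coordinate by $0$ or $u$, so
$$0\le r_k^w\le u\min\{w-1,K\},\qquad |Y_k|\le u\,w(k). \tag{3}$$

### A.1 Proof of Step 1

Taking the expectation over a fresh disturbance, define
$$V_k^w(x,a)=\mathbb E\big[(r_k^w(F(x,a,\xi))-r_k^w(x))^2\big],\qquad \beta_k=\frac1{2J}\sum_{w\in W}\frac{V_k^w}{w}.$$

**Lemma A.1.** With probability at least $1-\delta$, for all input pairs $(u,g)$, all $k<K$ and all $(x,a)$,
$$G_k-4u-\tfrac12\beta_k\le\hat G_k\le G_k. \tag{4}$$

*Proof.* Fix a run and a pair $(x,a)$. Admissibility gives $\lfloor n/2\rfloor\ge JmK\ge96L/u^2$. By Hoeffding's inequality, $|\hat c-\bar c|\le u$ except with probability $2e^{-L}$.

Fix $1\le i<K$ and put $\lambda_i=1/(96Jw(i))$. The function $d_i$ is determined by $\hat c$ and $D_1,\dots,D_{i-1}$. Condition on these, so that $D_i$ is a fresh batch.

For $|z|\le\frac12$ we have
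$$e^{z-z^2}\le1+z,\qquad e^{-z+z^2}\le1-z+4z^2.$$
By (3), these apply to $z=\lambda_iY_i$. Hence
$$\mathbb Ee^{\lambda_i(Y_i-\lambda_iY_i^2)}\le e^{\lambda_i\mathbb EY_i},\qquad 
\mathbb Ee^{-\lambda_i(Y_i-\lambda_iY_i^2)}\le e^{-\lambda_i\mathbb EY_i+4\lambda_i^2\mathbb EY_i^2}.$$
Multiply over the batch and apply Markov's inequality. Since $L/(\lambda_i|D_i|)=96JL/m\le u/J$, we get, except with probability $2e^{-L}$,
$$\mathbb EY_i-4\lambda_i\mathbb EY_i^2-u/J\le\hat y_i\le\mathbb EY_i+u/J. \tag{5}$$

An admissible $u$ has $1/u\le K\le n/192$. The number of input pairs is therefore at most $\sum_u2/u\le n$. A union bound over runs, indices and state-action pairs gives total failure probability at most $2n^2SAe^{-L}=\delta$.

Now fix $k$. Let $I(k)$ consist of the indices $i=k[w]$, one for each power of two $w$ in the binary expansion of $k$. Such an index has $w(i)=w$ and $i-w=k[2w]$. Consequently $|I(k)|\le J$, and
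$$G_k=\bar c+\sum_{i\in I(k)}\mathbb EY_i,\qquad \hat G_k=\hat c-2u+\sum_{i\in I(k)}\hat y_i.$$
Moreover $d_i=r_k^w-r_k^{2w}$, so $\mathbb EY_i^2\le2V_k^w+2V_k^{2w}$. Since $V_k^1=0$,
$$4\sum_{i\in I(k)}\lambda_i\mathbb EY_i^2\le\frac1{24J}\sum_{w\in\{1,2,4,\dots,2^{J-1}\}}\frac{2V_k^w+2V_k^{2w}}w\le\frac{6}{24J}\sum_{w\in W}\frac{V_k^w}w=\frac{\beta_k}2.$$
Summing (5) over $I(k)$ proves (4). ∎

Lemmas A.2 to A.5 are deterministic statements on the event of Lemma A.1.

### A.2 Proof of Step 2

**Lemma A.2.** If $g\ge\rho^*+u$ and $Ku>H$, the run succeeds.

*Proof.* We show by induction that $f_k\le h^*-ku$. This holds at $k=0$, and the inductive step is immediate at marked states.

If $x$ is not marked at $k$, then (4) and the induction hypothesis give
$$g<\min_aG_k(x,a)\le\rho^*+h^*(x)-ku-f_k(x).$$
Thus $f_{k+1}(x)=f_k(x)<h^*(x)-(k+1)u$.

It follows that $f_K\le H-Ku<0$, so every state has been marked. ∎

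**Lemma A.3.** In every run, $G_k(x,a)\ge0$ for all $k,x,a$.

*Proof.* We have $G_0=\bar c\ge0$ and $Pf_{k+1}\ge Pf_k-u$.

If $x$ is marked at $k$, then $f_{k+1}(x)=f_k(x)-u$. Hence $G_{k+1}(x,a)\ge G_k(x,a)$.

If $x$ is not marked, then $G_k(x,a)\ge\hat G_k(x,a)>g\ge u$ for every $a$. Hence $G_{k+1}(x,a)\ge G_k(x,a)-u>0$. ∎

### A.3 Proof of Step 3

**Lemma A.4.** If $\hat G_k(x,a)\le g$, then $G[\Psi_k](x,a)\le g+10u$.

*Proof.* Fix $w\in W$ and write $r=r_k^w$. All residuals are evaluated at $(x,a)$. By Lemma A.3,
$$Pr(x,a)-r(x)=G_{k[w]}-G_k\ge-G_k.$$
Expand the square, and use $0\le r(x)\le uw$ and $G_k\ge0$:
$$P(r^2)(x,a)-r(x)^2=V_k^w+2r(x)\big(Pr(x,a)-r(x)\big)\ge V_k^w-2uwG_k.$$
Divide by $2Jw$ and sum over the $J$ elements of $W$. By (2),
$$G[\Psi_k]\le(1+u)G_k-\beta_k.$$
By (4), $G_k\le g+4u+\beta_k/2$. Since $u\le1$ and $g\le2$,
$$G[\Psi_k]\le(1+u)(g+4u)\le g+10u.\qquad∎$$

**Lemma A.5.** In a successful run, put $\Psi(x)=\Psi_{k(x)}(x)$. Then $\mathrm{sp}(\Psi)\le un$, and
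$$G[\Psi](x,\pi(x))\le g+12u\quad\text{for all }x.$$

*Proof.* We first show that $\Psi\le\Psi_k+2u$ for every $k<K$. Fix a state $y$.

- If $y$ is not marked at $k$, then $f_{k+1}(y)=f_k(y)$, and $r_{k+1}^w(y)$ equals $r_k^w(y)$ or $0$. Hence $\Psi_{k+1}(y)\ge\Psi_k(y)$.
- If $y$ is marked at $k$, then $r_{k+1}^w(y)$ equals $r_k^w(y)+u$ or $0$. By (3) its square grows by at most $2u^2w$. Hence $\Psi_{k+1}(y)\ge\Psi_k(y)-u-u^2\ge\Psi_k(y)-2u$.

If $y$ has a mark before $k$, let $j$ be the last one. Then
$$\Psi_k(y)\ge\Psi_{j+1}(y)\ge\Psi_j(y)-2u\ge\Psi(y)-2u.$$
If $y$ has no mark before $k$, then $\Psi_k(y)=0\ge\Psi(y)$. This proves the claim.

Now take $k=k(x)$. We have $\Psi(x)=\Psi_k(x)$, $P\Psi\le P\Psi_k+2u$ and $\hat G_k(x,\pi(x))\le g$. Lemma A.4 gives the residual bound.

Finally, (3) gives $(r_k^w)^2/w\le u^2K$. Therefore $0\ge\Psi\ge-uK-u^2K/2\ge-un$. ∎

### A.4 Proof of Theorem 3.1 (Step 4)

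**Proposition A.6.** Let $\varepsilon_n=600\sqrt{HJ^3L/n}$. With probability at least $1-\delta$, the planner's policy satisfies
$$\mathbb E_\pi\sum_{t=1}^Nc_t\le N(\rho^*+\varepsilon_n)$$
for every initial state and every $N\ge n$.

*Proof.* Work on the event of Lemma A.1, and put $u_0=\varepsilon_n/30$. If $u_0>1$, the claim is trivial. Otherwise choose a dyadic $u\le1$ with $u_0\le u<2u_0$.

We have $m\le97J^2L/u$ and $nu^2\ge400HJ^3L$. Therefore
$$K>\frac{nu}{194J^3L}-1>\frac{2H}u-1\ge\frac Hu.$$
So $u$ is admissible, and by Lemma A.2 every level $g\ge\rho^*+u$ succeeds. Bisection thus finds a successful level $g<\rho^*+2u$.

The selected pair $(\hat u,\hat g)$ then satisfies $\hat g+13\hat u\le\rho^*+15u\le\rho^*+\varepsilon_n$. By (1) and Lemma A.5, its policy has expected cost at most
$$N(\hat g+12\hat u)+\hat un\le N(\hat g+13\hat u).\qquad∎$$

*Proof of Theorem 3.1.* At most three steps are played before the first call to the planner. The epoch after step $n_j$ has length $N_j\in\{n_j,n_j+1\}$.

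Condition on the first $n_j$ steps. The later disturbances are independent of them, and Proposition A.6 covers every initial state. The epoch therefore has expected regret at most $N_j(\varepsilon_{n_j}+1/T)$.

Since $N_j\le2n_j$ and $\sum_{j\ge1}\sqrt{n_j}\le2.5\sqrt T$,
$$\mathrm{Reg}(T)\le4+3000\sqrt{HT\,\lceil\log_2T\rceil^3\ln(2SAT^3)}.\qquad∎$$

### A.5 Proof of Theorem 3.2 (Step 5)

Under Assumption 2.1 and any policy, $\sum_{s\le t}(c_s-\rho^*)+h^*(x_{t+1})$ is a submartingale with bounded increments. Let $\mathcal F_t$ be the history through step $t$. For any integrable stopping time $\tau\ge t$, optional stopping gives
$$\mathbb E\Big[\sum_{s=t+1}^{\tau}(c_s-\rho^*)\,\Big|\,\mathcal F_t\Big]\ge-H. \tag{6}$$

**Lemma A.7.** For any policy and initial state, $U=\sum_{j=1}^B(c_j-\rho^*)$ satisfies
$$-\ln\mathbb Ee^{-\eta U}\ge\eta\big(\tfrac12\mathbb EU-\tfrac74H\big).$$

*Proof.* Put $X_j=c_j-\rho^*\in[-1,1]$ and $R_j=\mathbb E[\sum_{i=j+1}^BX_i\mid\mathcal F_j]$.

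By (6), $R_j\ge-H$, so $|R_j|\le R_j+2H$. Applying (6) to the first $j$ steps gives $\mathbb ER_j\le\mathbb EU+H$. Hence
$$\mathbb EU^2=\sum_j\mathbb EX_j^2+2\sum_j\mathbb E[X_jR_j]\le B+2B(\mathbb EU+3H).$$
Since $|\eta U|\le\frac14$, we have $e^{-\eta U}\le1-\eta U+\eta^2U^2$. Thus $-\ln\mathbb Ee^{-\eta U}\ge\eta\mathbb EU-\eta^2\mathbb EU^2$. Substituting $\eta=1/(4B)$ and using $H\ge1$ finishes the proof. ∎

**Lemma A.8.** Let $U_k$ be the sum of $c_t-\rho^*$ over the $B$ learning steps of round $k$. For every $N$,
$$\sum_{k=1}^N\mathbb EU_k\le8B^2\ln A+\tfrac{11}2NH.$$

*Proof.* Let $\pi^*(x)$ be the first action minimizing $G[h^*](x,\cdot)$. Run $\pi^*$ from $x^\circ$. Let $\mu_j$ be the law of its $j$-th state, and let $C^*$ be its expected cost over $B$ steps. By (1), $C^*\le B\rho^*+H$.

Define
$$\Phi_k=\sum_{j=1}^B\int-\ln\sigma_j^k(\pi^*(x)\mid x)\,\mu_j(dx).$$
Then $\Phi_1=B\ln A$ and $\Phi_k\ge0$. The integrands are bounded for each $k$, because $e^{-1/4}\le Z_j\le1$. The update rule gives
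$$\Phi_k-\Phi_{k+1}=\sum_{j=1}^B\int\Big[-\eta c(x,\pi^*(x),\zeta_j)+\ln Z_{j+1}\big(F(x,\pi^*(x),\zeta_j)\big)-\ln Z_j(x)\Big]\mu_j(dx).$$

Let $\mathbb E_k$ condition on the history before the learning steps of round $k$. These steps begin at a stopping time, so $\zeta_1,\dots,\zeta_B$ are conditionally i.i.d. with the true law.

Given this history, the function $Z_{j+1}$ depends only on $\zeta_{j+1},\dots,\zeta_B$. It is therefore independent of $\zeta_j$. The integral of the middle term thus has conditional mean $\mathbb E_k\int\ln Z_{j+1}\,d\mu_{j+1}$, and the sum telescopes:
$$\mathbb E_k[\Phi_k-\Phi_{k+1}]=-\eta C^*-\mathbb E_k\ln Z_1(x^\circ).$$

For fixed disturbances, $Z_1(x^\circ)$ is the mean of $e^{-\eta(U_k+B\rho^*)}$ over the learner's random actions. Jensen's inequality and Lemma A.7 now give
$$\mathbb E_k[\Phi_k-\Phi_{k+1}]\ge-\eta H-\ln\mathbb E_ke^{-\eta U_k}\ge\eta\big(\tfrac12\mathbb E_kU_k-\tfrac{11}4H\big).$$
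Take expectations and sum over $k$. ∎

*Proof of Theorem 3.2.* Put $b=(HT/\ln A)^{1/3}$ and
$$Q=(HT)^{2/3}(\ln A)^{1/3}=b^2\ln A=HT/b.$$
If $b\le H$, then $Q\ge T$ and there is nothing to prove. Otherwise $B\le2b$ and $H\le b^2\le Q/\ln2$.

Let the algorithm continue until round $N=\lceil T/B\rceil$ ends. This happens at an integrable stopping time $\tau\ge T$. The return phases contribute at most $NH$ to the expected excess cost. By (6), discarding the steps after $T$ raises the expected excess cost by at most $H$. By Lemma A.8,
$$\mathrm{Reg}(T)\le8B^2\ln A+\tfrac{13}2NH+H\le32Q+\tfrac{13}2Q+\tfrac{15}2H\le50Q.\qquad∎$$

### A.6 Proof of Theorem 3.3 (Step 6)

**Part (a).** Fix an integer $q\ge1$ and $\Delta\in(0,\frac12]$, both chosen below. Put $p=2/H$ and $\alpha=\ln(A-1)\ge\frac12\ln A$.

*The system.* One action is called *erase*, and the other $A-1$ are *letters*. A state is a pair $(s,b)$, where $s$ is a word of length at most $q-1$ and $b\in\{0,\frac12,1\}$. There are at most $6(A-1)^{q-1}$ states. The cost is $b$, and the initial state is $x^\circ=(\emptyset,\frac12)$.

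Erasing empties the word. A letter is appended if $|s|<q-1$, and otherwise leaves the word unchanged. Call $(s,a)$ an *index* if $|s|=q-1$ and $a$ is a letter. There are $N=(A-1)^q\ge2$ indices.

With probability $1-p$ the disturbance is blank, and $b$ does not change. Otherwise it is a vector $z$ with one bit per index. In that case $b$ becomes $z(s,a)$ if the current pair $(s,a)$ is an index, and becomes $\frac12$ if it is not.

For an index $v$, let $\mathbb P_v$ be the law under which the bits are independent, $z(v)$ has mean $\frac12-\Delta$, and all other bits are fair. Under $\mathbb P_0$ all bits are fair.

*The assumptions.* Repeated erasing reaches $x^\circ$ by the first nonblank disturbance. This takes $1/p\le H$ expected steps, so Assumption 2.2 holds.

Write $v=(s^*,a^*)$. Let $\mathrm{dist}(s)\le q$ be the least number of actions that turn $s$ into $s^*$. Set $h^*(s,b)=b/p+\Delta\,\mathrm{dist}(s)$. If action $a$ turns $s$ into $s'$, then
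$$G[h^*]((s,b),a)=\tfrac12-\Delta\mathbf 1\{(s,a)=v\}+\Delta\big(\mathrm{dist}(s')-\mathrm{dist}(s)\big).$$
The minimum over $a$ is $\frac12-\Delta$ at every state. So Assumption 2.1 holds with $\rho^*=\frac12-\Delta$, provided $\Delta\le H/(2q)$.

*The regret.* Let $v_t=(s_t,a_t)$. We have $b_1=\frac12$ and
$$\mathbb E_vb_{t+1}-\tfrac12=(1-p)\big(\mathbb E_vb_t-\tfrac12\big)-p\Delta\,\mathbb P_v(v_t=v).$$
Unrolling gives $\sum_{t\le T}(\mathbb E_vb_t-\frac12)\ge-\Delta\sum_{t\le T}\mathbb P_v(v_t=v)$. Hence, under $\mathbb P_v$,
$$\mathrm{Reg}(T)\ge\Delta\sum_{t\le T}\big(1-\mathbb P_v(v_t=v)\big).$$

The pair $v_t$ is a function of earlier disturbances and of the learner's own randomness. The likelihood ratio of one disturbance has second moment $1+4p\Delta^2$ under $\mathbb P_0$. Two applications of Cauchy–Schwarz give
$$\frac1N\sum_v\mathbb P_v(v_t=v)\le\frac1N\sum_v\sqrt{e^{4p\Delta^2T}\,\mathbb P_0(v_t=v)}\le\sqrt{e^{4p\Delta^2T}/N}.$$
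Choose
$$\Delta=\min\Big\{\frac12,\ \frac H{2q},\ \frac14\sqrt{\frac{Hq\alpha}T}\Big\}.$$
Then $4p\Delta^2T\le\frac12\ln N$, so the average above is at most $N^{-1/4}<6/7$. Some $v$ therefore has $\mathrm{Reg}(T)\ge\Delta T/7$.

*The word length.* Take $q=\min\{q_S,q_T\}$, where
$$q_S=1+\lfloor\ln(S/6)/\alpha\rfloor,\qquad q_T=\lceil(HT/\alpha)^{1/3}\rceil.$$
The system then has at most $S$ states. Put $Q'=(HT)^{2/3}\alpha^{1/3}$. We use three estimates.

- Since $q_T\le\max\{1,2(HT/\alpha)^{1/3}\}$, we have $HT/(2q)\ge\min\{T,Q'/4\}$.
- Since $q_T\ge(HT/\alpha)^{1/3}$, we have $\sqrt{HTq_T\alpha}\ge Q'$.
- Since $q_S\alpha\ge\max\{\alpha,\ln(S/6)\}$ and $\ln6\le3\alpha$, we have $\ln(SA)\le6q_S\alpha$.

Together they give
$$\Delta T\ge\min\Big\{\frac T2,\ \frac{Q'}4,\ \frac14\sqrt{\frac{HT\ln(SA)}6}\Big\}\ge\frac\Gamma{10}.$$
This proves part (a).

**Part (b).** The states are the subsets $x$ of $\{1,\dots,M\}$, the initial state is $\emptyset$, and the actions are $0$ and $1$. A law is specified by one secret bit $\theta_x$ for each subset $x$.

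A disturbance consists of a uniform tag $r\in\{1,\dots,M\}$ and the list $(\theta_y)_{y\not\ni r}$. The next state is $x\cup\{r\}$. The cost is $1$ if $r\notin x$ and the action differs from entry $x$ of the list. Otherwise the cost is $0$.

The maps $F$ and $c$ are the same for every law. Playing $\theta_x$ at $x$ always costs zero, so Assumption 2.1 holds with $\rho^*=0$ and $h^*=0$.

Draw the secrets independently and uniformly. The state $x_t$ contains every earlier tag, so no earlier disturbance lists $\theta_{x_t}$. This bit is therefore uniform given the history and $a_t$, and the new tag $r_t$ is independent of all three. It follows that $\mathbb Ec_t=\frac12\mathbb P(r_t\notin x_t)$.

The regret, averaged over the secrets, is
$$\tfrac12\mathbb E|x_{T+1}|=\tfrac M2\big(1-(1-1/M)^T\big)\ge\tfrac{1-e^{-1}}2\min\{M,T\}\ge0.3\min\{M,T\}.$$
Some choice of secrets attains at least this average. ∎

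### A.7 Proof of Corollary 3.4

*Relative values.* We use the standard vanishing-discount argument. Run two copies of the system from $0$ and from $x$, with the same actions and disturbances. They stay ordered coordinatewise. Their expected $\ell_1$ distance is multiplied by at most $1-\nu$ in each slot.

Every policy can be viewed as a function of past disturbances, so either copy can imitate an optimal policy of the other. The optimal $\gamma$-discounted costs therefore satisfy
$$0\le V_\gamma(x)-V_\gamma(0)\le\|x\|_1/\nu,\qquad 0\le(1-\gamma)V_\gamma(0)\le\Lambda/\nu.$$
Along some sequence $\gamma\uparrow1$, we have $(1-\gamma)V_\gamma(0)\to\rho$ and $V_\gamma(x)-V_\gamma(0)\to h(x)$ for every $x$. Each state has finitely many successors, so the discounted optimality equation passes to the limit:
$$\rho+h(x)=\|x\|_1+\min_aPh(x,a),\qquad 0\le h(x)\le\|x\|_1/\nu.$$
The upper limit of Abel means is at most that of Cesàro means. Hence $0\le\rho\le\rho^*$.

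*Tails.* Under any policy and for any $v\ge0$,
$$\mathbb E(1+v)^{\|x_{t+1}\|_1}\le e^{\Lambda(1-\nu)v}\,\mathbb E\big(1+(1-\nu)v\big)^{\|x_t\|_1}.$$
Starting from $v=1$ and iterating back to $x_1=0$ gives $\mathbb E\,2^{\|x_t\|_1}\le e^{\Lambda/\nu}$. Hence $\mathbb P(\|x_t\|_1\ge R+j)\le2^{-j}T^{-3}$ for all $j\ge0$.

The system thus leaves $\{\|x\|_1\le R\}$ by time $T$ with probability at most $T^{-2}$. The expected total cost on that event is at most $T(RT^{-2}+T^{-3})\le R+1$.

*Truncation.* Replace all states with $\|x\|_1>R$ by one absorbing state of cost zero, and divide all costs by $R$. The new system has at most $(R+1)^d+1$ states.

Extend $h$ by zero at the absorbing state. Since $h\ge0$ and $\rho\ge0$, the pair $(\rho/R,h/R)$ satisfies the weakened hypothesis of Theorem 3.1 with $H=1/\nu$.

Run the online algorithm on the truncated system, and act arbitrarily after an exit. The two systems agree until the exit. Multiplying the bound of Theorem 3.1 by $R$, adding $R+1$, and using $\rho\le\rho^*$ proves the corollary. ∎
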